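# Likelihood inference for Kumaraswamy autoregressive moving average models with finite or infinite information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the large sample theory of the conditional maximum likelihood estimator (CMLE) in Kumaraswamy autoregressive moving average (KARMA) models of any order, with logit link and covariates. Under a stability condition that allows the transformed series to have infinite mean, the CMLE is strongly consistent, with an explicit rate. Its limiting behavior has two regimes. In the first, the whole estimator is asymptotically normal. In the second, the ARMA coefficients are estimated faster than $\sqrt n$, and the other parameters are estimated as accurately as if those coefficients were known. For periodic covariates, the two regimes cover almost every stable model. In first order models we find the exact boundary between them. We also exhibit a causal and invertible model whose intercept has no consistent estimator.

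**Keywords:** ARMA, Double bounded data, Heavy tails, Kumaraswamy distribution, Maximum likelihood

## 1. Introduction

The distribution of Kumaraswamy (1980) is a standard model for double bounded hydrological variables. After rescaling to $(0,1)$, its density and median are
$$\varphi\delta\,y^{\varphi-1}(1-y^\varphi)^{\delta-1}\qquad\text{and}\qquad \mu=(1-2^{-1/\delta})^{1/\varphi}.$$
Bayer et al. (2017) let the median follow the dynamics of the GARMA (Benjamin et al., 2003) and $\beta$ARMA (Rocha and Cribari-Neto, 2009) models, and so obtained the KARMA class.

Their Theorem 3.1 states that the CMLE is strongly consistent and asymptotically normal. The proof is an outline based on Andersen (1970), and no causality or invertibility is required. The theorem assumes a positive definite information matrix. It also assumes that a design vector, containing the lagged transformed responses and errors, stays in a compact set. These variables have positive densities on the whole line, so the last assumption cannot hold as written.

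Later work on related models relies on high level conditions of a similar kind. Pumi et al. (2019) follow Fokianos and Kedem (2004), Saulo et al. (2026) invoke Andersen's conditions, and Zuniga Lastra and Alencar (2026) assume a Lindeberg condition. Proofs from primitive assumptions exist for other bounded models, whose recursions use the untransformed observations (Gorgi and Koopman, 2023; Barreto-Souza, 2026). We know of none for KARMA models.

Our goal is to remove the compactness assumption and to determine what then happens. The conclusion changes, because on the logit scale the noise is additive for small medians and multiplicative for large ones. The multiplicative part creates heavy tails, and a negative coefficient can carry them to the region where observations are most informative. The information per observation is then infinite, and two rates of convergence appear.

The closest known phenomenon occurs in linear autoregressions with heavy tailed innovations (Davis et al., 1992; Andrews et al., 2009). Here the model is nonlinear, its innovations have all moments, and we use no regular variation.

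Several tools are borrowed. The stability condition is in the spirit of Cline and Pu (2004). Lemma 4 combines the Hellinger method (van de Geer, 2000) with the method of mixtures (de la Peña et al., 2009). Positive coefficients are handled with a device of Berkes et al. (2003). The first order results have counterparts for GARCH models and affine recursions (Nelson, 1990; Goldie, 1991; Francq and Zakoïan, 2012).

Section 2 describes the model and Section 3 contains the main theorem. Section 4 applies it to first order models and Section 5 concludes. Proofs are in the Appendix.

## 2. The model

Let $g$ be the logit function, $X_t=g(Y_t)$ and $\mathscr F_t=\sigma(Y_1,\dots,Y_t)$. Given $\mathscr F_{t-1}$, the variable $Y_t$ is Kumaraswamy with shape $\varphi$ and median $g^{-1}(\eta_t)$, where
$$\eta_t=\alpha+x_t^\top\beta+\sum_{i=1}^p\phi_i(X_{t-i}-x_{t-i}^\top\beta)+\sum_{j=1}^q\theta_jr_{t-j},\qquad r_t=X_t-\eta_t. \tag{1}$$
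Presample responses are given constants, $r_t=0$ for $t\le0$, and $m=\max(p,q)\ge1$. We split the parameter $\gamma$ into $\lambda=(\phi,\theta)$ and $\nu=(\alpha,\beta,\varphi)$. The backshift operator is $B$, and $x^\pm=\max(\pm x,0)$.

Put $\phi(z)=1-\sum\phi_iz^i$ and $\theta(z)=1+\sum\theta_jz^j$, and expand near $z=0$:
$$\psi(z)=\frac{\theta(z)}{\phi(z)}=\sum_{k\ge0}\psi_kz^k,\qquad 1-\frac1{\psi(z)}=\sum_{k\ge1}\pi_kz^k,\qquad \nabla_\lambda\log\psi(z)=\sum_{k\ge1}\mathbf c_kz^k.$$
Solving (1) gives, with $d_t$ nonrandom,
$$\eta_t(\gamma)=d_t(\gamma)+\sum_{k=1}^{t-1}\pi_k(\lambda)X_{t-k}. \tag{2}$$

Let $G_\varphi(x)=\log[-\log(1-g^{-1}(x)^\varphi)]$. The Kumaraswamy assumption is equivalent to
$$G_\varphi(X_t)=G_\varphi(\eta_t)+\log e_t, \tag{3}$$
where the $e_t$ are independent and $P(e_t>x)=2^{-x}$. Put $\xi_t=1+e_t+|\log e_t|$. Lemma 1 shows that
$$X_t=\eta_t+(e_t-1)\eta_t^++O(\xi_t). \tag{4}$$

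Dropping $d_t$ and the remainder in (4) leaves a positively homogeneous random map of $\mathbb R^m$:
$$F_e(z)=\Big(\sum_j\phi_jz_j+(e-1)y(z)^+,\ z_1,\dots,z_{m-1}\Big),\qquad y(z)=\sum_j(\phi_j+\theta_j)z_j.$$
Missing coefficients are zero. For $s>0$, we say that $\mathrm S(s)$ holds if
$$\sup_{|z|=1}E|F_{e_k}\circ\dots\circ F_{e_1}(z)|^s<1\quad\text{for some }k.$$

For example, $\mathrm S(s)$ holds if $s\geq1$, $\phi$ is causal and $\|e_1-1\|_s\sum_{k\ge1}|\psi_k|<1$. Indeed, along the iteration $y_t$ equals $\sum_{k\ge1}\psi_k(e_{t-k}-1)y_{t-k}^+$ plus a geometrically decaying term, and Minkowski's inequality gives $\|y_t\|_s\to0$ uniformly in $|z|=1$. Here $\|e_1-1\|_1=1$ and $\|e_1-1\|_2\approx1.51$.

## 3. Conditional likelihood inference

The conditional density of $X_t$ is $f(\cdot\,;\eta_t,\varphi)$, where
$$f(x;\eta,\varphi)=G_\varphi'(x)\exp(u-\exp u),\qquad u=G_\varphi(x)-G_\varphi(\eta)+\log\log2.$$
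The CMLE $\hat\gamma$ is any measurable maximizer of $\ell_n(\gamma)=\sum_{t\le n}\log f(X_t;\eta_t(\gamma),\varphi)$ over a set $\Gamma$. The true value is $\gamma_0$, and quantities without an argument are evaluated there. We assume the following.

**A1.** $\Gamma$ is compact and $\gamma_0$ is an interior point. On $\Gamma$, $\varphi>0$ and $\theta(z)\ne0$ for $|z|\le1$. If $pq>0$, then $\phi_0(z)$ and $\theta_0(z)$ are coprime and $|\phi_{0p}|+|\theta_{0q}|>0$.

**A2.** The covariates are nonrandom and bounded. With $\tilde x_t=(1,\phi_0(B)x_t^\top)^\top$, the smallest eigenvalue of $n^{-1}\sum_{t\le n}\tilde x_t\tilde x_t^\top$ has a positive lower limit.

**A3.** $\mathrm S(s)$ holds at $\gamma_0$ for some $s>0$.

### 3.1. Conditional score vector

The score for $\lambda$ is
$$\nabla_\lambda\ell_n(\gamma_0)=\sum_{t\le n}(e_t\log2-1)\,G'_{\varphi_0}(\eta_t)\,\nabla_\lambda\eta_t.$$
The weight $G'_{\varphi_0}(\eta)$ is of order $1/(1+\eta^+)$. A large past observation is therefore discounted when it makes $\eta_t$ large and positive, but not when it makes $\eta_t$ negative.

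To separate these situations, associate with a sequence $\sigma_0,\dots,\sigma_{l-1}$ the numbers $y_j=\sum_{i<j}\psi_{j-i}\sigma_i$. We call it a *shock sequence* if $\sigma_0>0$ and, for each $1\le j<l$, either $\sigma_j=0$, or $y_j>0$ and $\sigma_j>-y_j$. The last requirement says that $\sigma_j=(e-1)y_j^+$ for some $e>0$. Let $\mathcal L$ be the set of $l$ for which some shock sequence has $y_l<0$. Consider two conditions on $\lambda_0$.

**(P)** Either $q=0$ and all $\phi_{0i}>0$, or $q\ge1$, all $\pi_k>0$, and $\theta_0(z)$ has only one zero of least modulus, which is simple.

**(N)** The vectors $\mathbf c_l$, $l\in\mathcal L$, span $\mathbb R^{p+q}$.

### 3.2. Conditional information matrix

Let $K_n(\gamma)$ be the sum over $t\le n$ of the Fisher information matrices of $f(\cdot\,;\eta_t(\gamma),\varphi)$, with the past held fixed. Let $J_n$ be the $\nu$-block of $K_n(\gamma_0)$, and put $T_n=\sum_{t<n}X_t^2$. Finite and infinite variance are expressed by the next two conditions.

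**(F)** For all $\varepsilon>0$, $\ \lim_{L\to\infty}\limsup_nP\big(n^{-1}\sum_{t\le n}X_t^21\{|X_t|>L\}>\varepsilon\big)=0$.

**(I)** $T_n/n\to\infty$ in probability.

**Theorem 3.1.** *Assume A1–A3.*

*(a) Almost surely, $|\hat\gamma-\gamma_0|=O(\sqrt{\log n/n})$.*

*(b) If (F) or (P) holds, then $\hat\gamma-\gamma_0=O_P(n^{-1/2})$ and*
$$K_n(\hat\gamma)^{1/2}(\hat\gamma-\gamma_0)\xrightarrow{\mathcal D}\mathcal N(0,I).$$

*(c) If (I) and (N) hold, then*
$$\sqrt n(\hat\lambda-\lambda_0)\xrightarrow{P}0\qquad\text{and}\qquad J_n^{1/2}(\hat\nu-\nu_0)\xrightarrow{\mathcal D}\mathcal N(0,I).$$
*More generally, $a_n(\hat\lambda-\lambda_0)\to0$ in probability for all nonrandom $a_n$ such that $T_n/a_n^2\to\infty$ in probability. The matrix $J_n$ may be replaced by the inverse of the $\nu$-block of $K_n(\hat\gamma)^{-1}$.*

*(d) $\mathrm S(2)$ implies (F). If the covariates are periodic or absent, exactly one of (F) and (I) holds. For all orders, Lebesgue almost every $\lambda$ satisfies (P) or (N).*

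With periodic covariates, such as seasonal harmonics, (b) or (c) therefore applies at almost every parameter satisfying A1–A3. Positive definiteness of the information is proved, not assumed.

### 3.3. Confidence intervals and hypothesis testing

Let $K_n(\hat\gamma)^{ii}$ be the $i$th diagonal element of $K_n(\hat\gamma)^{-1}$. In the proof, the relevant information matrices, divided by $n$, have nonrandom limits along subsequences. Hence
$$\frac{\hat\gamma_i-\gamma_{0i}}{\sqrt{K_n(\hat\gamma)^{ii}}}\xrightarrow{\mathcal D}\mathcal N(0,1)$$
for every coordinate in case (b), and for the coordinates of $\nu$ in case (c). The usual Wald intervals and tests for $\alpha$, $\beta$ and $\varphi$ can thus be used without knowing which of the two cases holds.

## 4. Application to first order models

Let $p=1$ and $q\le1$. Write $\phi,\theta$ for the true coefficients, with $\theta=0$ if $q=0$, and suppose that $\pi_1=\phi+\theta\ne0$. Put
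$$A=\pi_1e_1-\theta,\qquad \bar A=A^++\phi^-A^-,$$
and let $\log0=-\infty$.

**Theorem 4.1.** *Assume A1 and A2.*

*(a) A3 holds if and only if $\phi<1$ and $E\log\bar A<0$.*

*(b) Assume also A3. Then (F) holds if $E\bar A^2<1$, and (I) holds otherwise. If $E\bar A^2>1$ and (N) holds, then $\hat\lambda-\lambda_0=O_P(n^{-1/\kappa})$, where $\kappa\in(0,2)$ solves $E\bar A^\kappa=1$.*

*(c) If $\pi_1>0$, $\theta\le0$ and $E\log A>0$, no estimator of $\alpha$ is consistent both at $\gamma_0$ and at another point differing from it only in $\alpha$.*

For $q=1$, (P) means $\pi_1>0>\theta$. When this fails, Appendix G gives (N) provided $\phi\theta\ne0$ and $|\phi|\ne|\theta|$.

For $q=0$, (P) holds if $\phi>0$. If $\phi<0$, then (N) holds and $\bar A=\phi^2e_1$. With $C_E$ denoting Euler's constant, put
$$\phi_*=(\log2/\sqrt2)^{1/2}\approx0.700,\qquad \phi^*=(\exp(C_E)\log2)^{1/2}\approx1.111.$$
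The KARMA$(1,0)$ model then satisfies A3 exactly when $-\phi^*<\phi<1$. Case (b) of Theorem 3.1 applies for $\phi>-\phi_*$, and case (c) for $\phi\le-\phi_*$. At $\phi=-\sqrt{\log2}\approx-0.833$, the error of $\hat\phi$ is $O_P(1/n)$.

Finally, take $\phi=0.99$ and $\theta=-0.8$. With $c=0.19/(0.8\log2)$, the inequality $\log(1+x)\ge x-x^2/2$ gives $E\log A\ge\log0.8+c-c^2>0$. This model is causal and invertible, yet its intercept cannot be consistently estimated. So A3 can neither be dropped nor be replaced by causality.

## 5. Conclusions

We proved strong consistency of the CMLE in logit KARMA$(p,q)$ models from conditions on the parameters and covariates alone. For periodic covariates, we also found its behavior at the $\sqrt n$ scale in almost every stable model. Links other than the logit are not treated. The limit law of the suitably normalized $\hat\lambda$ in case (c) remains open, and we do not claim that Wald intervals for $\lambda$ are valid there.

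## Appendix

The letters $c,C$ denote positive constants that do not depend on $t$, $n$, $\gamma$ or the scales $a,\tau$ used below. Assumptions A1–A3 are in force, although Lemma 1 does not use A3. By Jensen's inequality we may take $s\le1$.

On a neighborhood of $\Gamma$, the function $d_t$ and its first three derivatives are bounded. Choose $\varrho<1$ such that $\pi_k$, its first three derivatives and the coefficients of $1/\theta(z)$ are $O(\varrho^k)$ there. Define $S_t$ and $R_t$, both zero for $t\le0$, by
$$\theta_0(B)S_t=X_t,\qquad R_t=\varrho R_{t-1}+|X_t|.$$
Put $\zeta_t=(S_t,\dots,S_{t-m+1})$, $Z_t=(\zeta_t,R_t)$ and $U_t=1+|Z_{t-1}|$. By (2),
$$\eta_t=d_t+y(\zeta_{t-1}),\qquad |\nabla^j\eta_t(\gamma)|\le CU_t\ \ (0\le j\le3),\qquad U_t\le C(1+R_{t-1}). \tag{5}$$
Derivatives of $\eta_t$ that involve $\alpha$ or $\beta$ are bounded.

Write $M=\exp u-u$, and let $M_t(\gamma)$ be its value at $(X_t,\eta_t(\gamma),\varphi)$. Put
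$$D_t(\gamma)=\eta_t(\gamma)-\eta_t,\qquad \Delta_t(\gamma)=G_{\varphi_0}(\eta_t(\gamma))-G_{\varphi_0}(\eta_t),$$
$$h_t^2(\gamma)=1-\int\sqrt{f(x;\eta_t(\gamma),\varphi)f(x;\eta_t,\varphi_0)}\,dx,\qquad H_n^2=\sum_{t\le n}h_t^2.$$

### Appendix A. Lemma 1

*The following hold uniformly for $\varphi$ in compact subsets of $(0,\infty)$.*

*(i) We have $c\le(1+x^+)G_\varphi'(x)\le C$ and $\log f=-M-\log(1+x^+)+O(1)$. Moreover,*
$$|\partial_\varphi^i\partial_\eta^j\log f|\le C(1+\eta^+)^{-j}M^{i+1},\qquad1\le i+j\le3.$$

*(ii) Relation (4) holds.*

*(iii) If $|\Delta_t(\gamma)|\le1$ and $|\varphi-\varphi_0|\xi_t\le1$, then $M_t(\gamma)\le C\xi_t$.*

*(iv) Always $h_t^2\ge c\min(1,\Delta_t^2)$. If $\eta_t\le L$, then $h_t^2\ge c_L\min(1,D_t^2)$. If $|\eta_t|\le L$, then also $h_t^2\ge c_L(\varphi-\varphi_0)^2$.*

**Proof.** For large negative $x$, $G_\varphi(x)-\varphi x$ is an analytic function of $(\exp x,\exp(\varphi x),\varphi)$. For large positive $x$, $\exp G_\varphi(x)-x+\log\varphi$ is an analytic function of $(\exp(-x),\varphi)$. Both functions vanish when their exponential arguments do. Since $G_\varphi'>0$, we obtain the first two claims of (i) and
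$$|\partial_\varphi^i\partial_x^jG_\varphi(x)|\le C(1+x^+)^{-j},\qquad j\ge1,\ i+j\le4.$$
Integrating the case $j=1$ from $\eta$ to $x$ gives $|\partial_\varphi^iu|\le C(1+|u|)$. As $1+|u|+\exp u\le CM$, the rest of (i) follows by differentiation.

The same integration shows that $u$ changes by at most $C|\Delta_t|+C|\varphi-\varphi_0||\log e_t|$ between $\gamma_0$ and $\gamma$. This proves (iii).

The expansions also give $\exp G_\varphi(x)=x^++O(1)$ and $G_\varphi(x)^-=\varphi x^-+O(1)$. By (3), $X_t^+=e_t\eta_t^++O(\xi_t)$ and $X_t^-=\eta_t^-+O(\xi_t)$, which is (ii).

For (iv), recall that the total variation distance is at most $\sqrt2h_t$. The event $\{X_t>\eta_t(\gamma)\}$ has conditional probabilities $1/2$ under $\gamma$ and $2^{-\exp\Delta_t}$ under $\gamma_0$. This gives the first bound, and (i) then gives the second.

Now fix $x_1$ so negative that $\partial_\varphi[G_\varphi(0)-G_\varphi(x_1)]\ge1$. The survival function is $\exp(-\exp u)$, so $G_\varphi(0)-G_\varphi(x_1)$ is a smooth function of the survival probabilities at $0$ and $x_1$. Under $\gamma_0$, these lie in a compact subset of $(0,1)$ when $|\eta_t|\le L$. The third bound follows. ∎

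### Appendix B. Lemma 2

Let $\hat F_e(z,R)=\big(F_e(z),\ \varrho R+|y(z)+(e-1)y(z)^+|\big)$, and let $\hat F^{(k)}$ be the composition of $k$ such maps.

*(i) We have $Z_t=\hat F_{e_t}(Z_{t-1})+O(\xi_t)$ and $U_{t+1}\le C\xi_tU_t$. For each $\varepsilon>0$ and all large $k$,*
$$E|\hat F^{(k)}(Z)|^s\le\varepsilon|Z|^s,\qquad E(U_{t+k}^s\mid\mathscr F_{t-1})\le\varepsilon U_t^s+C_k.$$
*In particular, $\sup_tEU_t^s<\infty$.*

*(ii) Almost surely, $\limsup_nn^{-1}\#\{t\le n:U_t>L\}\le CL^{-s/2}$.*

*(iii) If $\chi$ is continuous with compact support, then $n^{-1}\sum_{t\le n}[\chi(\eta_t,\nabla\eta_t)-E\chi(\eta_t,\nabla\eta_t)]\to0$ in probability.*

**Proof.** The recursion and the bound on $U_{t+1}$ follow from (4) and (5). By homogeneity, $\mathrm S(s)$ makes the $s$th moments of the iterates of $F$ decay geometrically. Since $s\le1$ and $\varrho<1$, the same is true of $\hat F$. The map $\hat F_e$ is $C(1+e)$-Lipschitz, so
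$$|Z_{t+k-1}-\hat F^{(k)}(Z_{t-1})|\le C_k\xi_t\cdots\xi_{t+k-1}.$$
This proves (i).

For a suitable $k$, Jensen's inequality gives $E(U_{t+k}^{s/2}\mid\mathscr F_{t-1})\le U_t^{s/2}/2+C$. The centered variables have bounded variances and are martingale differences along residue classes modulo $k$. The strong law gives $\limsup n^{-1}\sum_{t\le n}U_t^{s/2}\le C$, and (ii) follows.

The process $\zeta_t$ is a Markov chain, possibly inhomogeneous. If $|\zeta_t|\le L$, the conditional density of $\zeta_{t+m}$ is at least $c_L$ on the unit cube. Run two independent copies up to time $t$. Afterwards, every $m$ steps, try to couple them if both lie in the ball of radius $L$. Each copy keeps its law, so the probability $P_j$ of no coupling after $j$ rounds satisfies
$$P_{j+1}\le P_j-c_L(P_j-CL^{-s}).$$
Thus $P_j\le(1-c_L)^j+CL^{-s}$, and the chain is strongly mixing, uniformly in $t$. Truncating (2) at lag $l$ changes $(\eta_t,\nabla\eta_t)$ by $O(\varrho^lU_{t-l})$. Hence the covariances in (iii) tend to zero uniformly as the lag grows, and Chebyshev's inequality applies. ∎

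### Appendix C. Lemma 3

*Almost surely, for all large $n$, $H_n^2(\gamma)\ge cn|\gamma-\gamma_0|^2$ on $\Gamma$, and $K_n(\gamma_0)\ge cnI$.*

**Proof.** Let $l=2m$ and $b(z)=\phi_0(z)\theta(z)-\phi(z)\theta_0(z)$, so that $b(0)=0$. The coefficient vector $b$ is linear in $\lambda-\lambda_0$, and this map is injective by A1. Hence $|b|\ge c|\lambda-\lambda_0|$. Write $v$ for the difference between $(\alpha,\beta)$ and its true value. For $t>l$, (1) gives
$$\theta(B)\theta_0(B)D_t=b(B)X_t+o_t,\qquad o_t=\theta(B)\tilde x_t^\top v+O(|\lambda-\lambda_0|), \tag{6}$$
with $o_t$ nonrandom. Put $\epsilon^2=|v|^2+|\lambda-\lambda_0|^2$. By A2 and the uniform invertibility of $\theta$,
$$\sum_{l<t\le n}(|b|^2+o_t^2)\ge cn\epsilon^2$$
for large $n$. Each term is at most $C\epsilon^2$. By Lemma 2(ii), we can fix $L$ so that the bound, with a smaller $c$, holds for the sum over the times at which $\mathcal A_t=\{U_{t-l}\le L\}$ occurs.

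Let $\mathcal B_t=\mathcal A_t\cap\{|X_{t-1}|,\dots,|X_{t-l}|\le1\}$. On $\mathcal B_t$, the predictors $\eta_{t-l},\dots,\eta_t$ and the expression (6) are bounded. Lemma 1(iv) gives
$$\sum_{j=0}^lh_{t-j}^2\ge c\,(b(B)X_t+o_t)^21_{\mathcal B_t}.$$
On $\mathcal A_t$, the density of $(X_{t-l},\dots,X_{t-1})$ given $\mathscr F_{t-l-1}$ is bounded below on $[-1,1]^l$. The conditional mean of the right side is therefore at least $c(|b|^2+o_t^2)1_{\mathcal A_t}$.

The expression (6) is a linear form, with coefficients $O(\epsilon)$, in $1,X_{t-1},\dots,X_{t-l},x_t,\dots,x_{t-l}$. Apply the strong law for bounded martingale differences, along residue classes modulo $l$, to the finitely many pairwise products of these variables multiplied by $1_{\mathcal B_t}$. It yields $H_n^2\ge cn\epsilon^2$ uniformly on $\Gamma$.

Lemmas 1(iv) and 2(ii) also give $H_n^2\ge cn(\varphi-\varphi_0)^2$. The bound on $K_n$ follows because, for fixed $n$, the Hessian of $H_n^2$ at $\gamma_0$ is $K_n(\gamma_0)/4$. ∎

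### Appendix D. Lemma 4

Call a predictable sequence $W_t\ge1$ an *envelope* on a set if $|\nabla^j\eta_t(\gamma)|\le CW_t(1+\eta_t(\gamma)^+)$ there for $j=1,2,3$. By (5), $U_t$ is an envelope near $\Gamma$.

*Let $W_t$ be an envelope near a compact set $\Gamma_1\subset\Gamma$, and let $a\ge\sqrt n$ be nonrandom. Put*
$$\|\gamma\|_a^2=a^2|\lambda|^2+n|\nu|^2,\qquad w_t^2=W_t^2/a^2+1/n,\qquad \tilde Q=\sum_{t\le n}w_t^2\xi_t^4.$$
*There is a random variable $V\ge0$ with $EV\le1$ such that, for all $\gamma\in\Gamma_1$ with $\ell_n(\gamma)\ge\ell_n(\gamma_0)$, both $H_n^2(\gamma)$ and $\max_{t\le n}[M_t(\gamma)-M_t(\gamma_0)]$ are at most*
$$C\log(2+V+\tilde Q+\|\gamma-\gamma_0\|_a). \tag{7}$$
*Moreover, $E\big[\tilde Q/(2+a^{-2}\sum_{t\le n}W_t^2)^2\big]\le C$.*

**Proof.** Let $\delta_t(\gamma)$ be the $t$th term of $\ell_n(\gamma)-\ell_n(\gamma_0)$, and put
$$\Lambda_t=\log\frac{1+\exp(\delta_t/2)}2.$$
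Then $\Lambda_t\ge\delta_t/4$, $\Lambda_t\ge-\log2$ and $E(\exp\Lambda_t\mid\mathscr F_{t-1})=1-h_t^2/2$. Hence $E\exp(\sum_{t\le n}\Lambda_t+H_n^2/2)\le1$ for each $\gamma$.

Use coordinates in which $\|\cdot\|_a$ is Euclidean. Let $\Pi$ be the probability with density proportional to $(1+\|\gamma-\gamma_0\|_a)^{-\dim\gamma-1}$. Define $V$ as the $\Pi$-integral of the last exponential over the neighborhood of $\Gamma_1$.

In these coordinates, Lemma 1(i) gives $|\nabla\delta_t|^2+|\nabla^2\delta_t|\le Cw_t^2M_t(\gamma)^4$ and $\delta_t=M_t(\gamma_0)-M_t(\gamma)+O(1)$. Therefore, uniformly in $\gamma$,
$$|\nabla^2\Lambda_t|\le Cw_t^2M_t(\gamma)^4\min\{1,\exp(\delta_t/2)\}\le Cw_t^2\xi_t^4.$$
The Fisher information at time $t$ is at most $Cw_t^2$, so $H_n$ is locally Lipschitz with constant $C\tilde Q^{1/2}$.

Consider the ball with center $\gamma$ and radius $c(1+\tilde Q)^{-1/2}$. By symmetry, the linear Taylor term of $\sum\Lambda_t$ averages to zero over this ball. The Lebesgue average of $\sum\Lambda_t+H_n^2/2$ is thus at least $\sum\Lambda_t(\gamma)+H_n^2(\gamma)/4-C$. Restrict the integral $V$ to the ball, bound the density of $\Pi$ from below and apply Jensen's inequality. This shows that $\sum\Lambda_t(\gamma)+H_n^2(\gamma)/4$ is at most (7).

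If $\sum\delta_t\ge0$, then $\sum\Lambda_t\ge0$, which bounds $H_n^2$. Also, the nonnegative numbers $4\Lambda_t-\delta_t$ sum to at most $4\sum\Lambda_t$, and each exceeds $M_t(\gamma)-M_t(\gamma_0)-C$. This gives the second bound.

By predictability, the last expectation in the lemma is at most $CE\sum_tw_t^2/(1+\sum_{i\le t}w_i^2)^2\le C$. ∎

### Appendix E. Lemma 5

This lemma shows that the size of the whole path is controlled by the times at which the predictor is large and positive. Call $t$ *charged* if $\eta_t\ge c_0U_t$. For $\tau\ge1$, put
$$k_t=1\{t\text{ charged}\}\min(1,U_t^2/\tau^2),\qquad N_t=\sum_{i\le t}(k_i+\tau^{-2}),\qquad \Phi_t=\min\{(U_t/\tau)^2,(U_t/\tau)^s\}.$$

*There is $c_0>0$ such that $E\big[(1+N_n)^{-2}\sum_{t\le n}\Phi_t\big]\le C$ for all $n$ and all $\tau\geq1$.*

**Proof.** Define $\varepsilon$ by $(3\varepsilon)^s=1/2$, and take $k$ from Lemma 2(i) with constant $\varepsilon^s/4$. We claim that
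$$E(\Phi_{t+k}\mid\mathscr F_{t-1})\le\tfrac12\Phi_t+CE(N_{t+k-1}-N_{t-1}\mid\mathscr F_{t-1}). \tag{8}$$
If $U_t\ge L\tau$, with $L$ a large constant, this follows from Lemma 2(i).

Suppose that $U_t<L\tau$. Put $\Xi=\xi_t\cdots\xi_{t+k-1}$, so that $U_{t+j}\le C\Xi U_t$ for $j\le k$. Choose $L'$ such that $P(\Xi\le L')>1/2$ and
$$E(U_{t+k}^21\{\Xi>L'\}\mid\mathscr F_{t-1})\le\varepsilon^2U_t^2.$$
On $\{\Xi\le L'\}$ there are two cases.

*Some $t+j$ with $0\le j<k$ is charged.* Then $U_{t+k}\le CU_{t+j}$ and $U_{t+j}\le C\tau$, so $U_{t+k}^2/\tau^2\le Ck_{t+j}$.

*None is charged.* By Markov's inequality there are values $e_0',\dots,e_{k-1}'$, also satisfying $\Xi\le L'$, for which $|\hat F^{(k)}(Z_{t-1})|\le\varepsilon|Z_{t-1}|$. We have $\hat F_e-\hat F_{e'}=O(|e-e'|y^+)$, and $y(\zeta_{t+j-1})^+\le c_0U_{t+j}+C$. Consequently
$$Z_{t+j}=\hat F_{e_j'}(Z_{t+j-1})+O(c_0U_t+1),$$
with constants independent of $c_0$. For small $c_0$, the Lipschitz property gives $U_{t+k}\le2\varepsilon U_t+C$.

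Together these bounds give
$$E(U_{t+k}^2/\tau^2\mid\mathscr F_{t-1})\le9\varepsilon^2U_t^2/\tau^2+CE(N_{t+k-1}-N_{t-1}\mid\mathscr F_{t-1}).$$
The function $\min(x,x^{s/2})$ is increasing, concave and subadditive, so (8) follows.

The weights $\omega_t=(1+N_t)^{-2}$ are predictable and decreasing. They satisfy $\sum\omega_t(N_t-N_{t-1})\le1$, and $\omega_t\le C\omega_{t+k}$ because the increments of $N_t$ are at most 2. Multiply (8) by $\omega_t$ and sum. Since $E\Phi_t\le C$ for $t\le k$, we get
$$E\sum_{t\le n}\omega_t\Phi_t\le C+\tfrac12E\sum_{t\le n}\omega_t\Phi_t.$$
These expectations are finite, and the lemma follows. ∎

### Appendix F. Lemma 6

Put $Q_n=\sum_{t\le n}U_t^2$, so that $Q_n\ge T_n$. For a unit vector $v\in\mathbb R^{p+q}$, define
$$\mathcal T(v)=\{t\le n:\eta_t\le-c_1U_t,\ |v^\top\nabla_\lambda\eta_t|\ge c_1U_t\},\qquad I(v,\tau)=\sum_{t\in\mathcal T(v)}\min(1,U_t^2/\tau^2).$$

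*Under (N), there are $c_1,b>0$ with the following property. For all $n$, $\tau\ge1$ and $x\ge2$, with probability at least $1-C/x$,*
$$Q_n/\tau^2\le C\big[x\,(1+n/\tau^2+I(v,\tau))\big]^b\quad\text{for all unit }v.$$

**Proof.** A shock sequence with $y_l<0$ keeps these properties when $\sigma_0$ alone is slightly changed. By (N), the vectors $\sum_{i<l}\sigma_i\mathbf c_{l-i}$ of such sequences therefore span $\mathbb R^{p+q}$. Fix $p+q$ sequences, scaled to have $\sigma_0=1$, whose vectors form a basis. Every unit $v$ satisfies $|v^\top\sum_i\sigma_i\mathbf c_{l-i}|\ge c$ for one of them.

For that sequence, write $\sigma_j=(e_j^*-1)y_j^+$. For a large constant $L$, let
$$\mathcal B_t=\{L\le e_t\le L+1,\ \ |e_{t+j}-e_j^*|\le1/L\text{ for }1\le j<l\}.$$
This event is independent of $\mathscr F_{t-1}$ and has a fixed positive probability.

Suppose that $t$ is charged, $U_t\ge L$ and $\mathcal B_t$ occurs. By (4), $X_t\ge cLU_t$, with $c$ independent of $L$. The observations before $t$ therefore contribute $O(X_t/L)$ to later predictors and their derivatives. Induction in (2) and (4) gives
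$$\eta_{t+j}=X_t[y_j+O(1/L)]\quad(1\le j\le l),\qquad X_{t+j}=X_t[y_j+\sigma_j+O(1/L)]\quad(j<l).$$
Since $\psi\,\nabla_\lambda(1-1/\psi)=\nabla_\lambda\log\psi$, we also have
$$\nabla_\lambda\eta_{t+l}=X_t\Big[\sum_{i<l}\sigma_i\mathbf c_{l-i}+O(1/L)\Big],\qquad cX_t\le U_{t+l}\le CX_t.$$
Thus, for $L$ large and $c_1$ small, $U_{t+l}\ge U_t$ and $t+l\in\mathcal T(v)$ whenever $t+l\le n$. With $k_t'=k_t1\{U_t\ge L\}$, it follows that
$$I(v,\tau)\ge\sum_{t\le n-l}k_t'1_{\mathcal B_t}.$$

As $0\le k_t'\le1$, we have $E[\exp(-k_t'1_{\mathcal B_t})\mid\mathscr F_{t-1}]\le\exp(-ck_t')$. Apply Markov's inequality to the resulting exponential supermartingales, one for each residue class modulo $l$ and each of the $p+q$ sequences. With probability at least $1-C/x$,
$$I(v,\tau)\ge c\sum_{t\le n}k_t'-C\log x\quad\text{for all }v.$$
Since $\sum_{t\le n}(k_t-k_t')\le L^2n/\tau^2$, this gives $1+N_n\le C(\log x+n/\tau^2+I(v,\tau))$.

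By Lemma 5, $\sum_{t\le n}\Phi_t\le x(1+N_n)^2$ with probability at least $1-C/x$. Finally, $Q_n/\tau^2\le\sum\Phi_t+(\sum\Phi_t)^{2/s}$. ∎

### Appendix G. Proof of Theorem 3.1

**Part (a).** Apply Lemma 4 with $W_t=U_t$, $\Gamma_1=\Gamma$ and $a=\sqrt n$. By Lemma 2(i) and the Borel–Cantelli lemma, almost surely $V+\tilde Q\le n^C$ and $\max_{t\le n}\xi_t\le C\log n$ for large $n$. Hence
$$H_n^2(\hat\gamma)+\max_{t\le n}M_t(\hat\gamma)=O(\log n)\quad\text{almost surely}. \tag{9}$$
Lemma 3 now gives (a). In particular, $\hat\gamma$ eventually solves the score equations.

**Part (b).** *Step 1. There is an envelope near $\gamma_0$ that satisfies (F) in place of $X_t$.*

Under (F), take $W_t=U_t$. By (5), $U_t\le C_L+U_t'$, where $\sum_{t\le n}U_t'^2\le C\sum_{t\le n}X_t^21\{|X_t|>L\}$. This gives the claim.

Assume (P). Starting from $(-1,0,\dots,0)$, the iterates of $F$ are nonrandom, with predictors $-\psi_j\le0$. By A3, $\sum\psi_j<\infty$, and so $\sum\pi_k<1$. By (4), $X_t^-\le\sum_k\pi_kX_{t-k}^-+C\xi_t$. Thus all moments of $X_t^-$ are bounded in $t$, and so are those of $\Upsilon_t=1+\sum_{k<t}\varrho^kX_{t-k}^-$.

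Near $\lambda_0$ we have $\pi_k(\lambda)\ge0$ and $|\nabla^j\pi_k(\lambda)|\le Ck^3\pi_k(\lambda)$ for $j\le3$. This is clear for $q=0$. For $q\ge1$, the simple dominant pole gives $\pi_k(\lambda)=c(\lambda)\rho(\lambda)^k+O(\rho_1^k)$. Here $c(\cdot)$ and $\rho(\cdot)$ are smooth and positive, $\rho_1<\rho(\lambda_0)$, and the derivatives of the remainder obey the same bound.

Now (2) gives $\sum_k\pi_k(\lambda)|X_{t-k}|\le C\Upsilon_t(1+\eta_t(\gamma)^+)$. Therefore
$$W_t=\Upsilon_t\Big(1+\sum_{k<t}k^3\min(1,\varrho^k|X_{t-k}|)\Big)$$
is an envelope. All its moments are bounded in $t$, because $E\min(1,\varrho^k|X_{t-k}|)^j\le C\varrho^{ks}$ for $j\ge1$.

*Step 2. Information and score.* By Step 1, $\sum_{t\le n}W_t^2=O_P(n)$ and $\max_{t\le n}W_t=o_P(\sqrt n)$.

The $t$th term of $K_n(\gamma)$ is a continuous function of $(\eta_t(\gamma),\nabla\eta_t(\gamma),\varphi)$, bounded by $CW_t^2$. By Step 1 and Lemma 2(ii), the terms with $U_t>L$ contribute arbitrarily little to $K_n/n$, in probability, when $L$ is large. Uniform continuity on the other terms gives $K_n(\hat\gamma)-K_n(\gamma_0)=o_P(n)$.

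Apply Lemma 2(iii) with an increasing sequence of continuous cutoffs, and use a diagonal argument for the expectations. Every subsequence then has a further subsequence along which $K_n(\gamma_0)/n\to K$ in probability, with $K$ nonrandom. By Lemma 3, $K$ is positive definite.

The score increments are martingale differences bounded by $CW_t\xi_t^2$, and $\sum W_t^4=o_P(n^2)$. The conditional Lindeberg condition follows. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $n^{-1/2}\nabla\ell_n(\gamma_0)\to\mathcal N(0,K)$ along that subsequence. Likewise, $\nabla^2\ell_n(\gamma_0)+K_n(\gamma_0)$ is a martingale with conditional variance $O(\sum W_t^4)$, so it is $o_P(n)$.

*Step 3. Expansion.* Apply Lemma 4 on a small ball around $\gamma_0$, with $a=\sqrt n$. Then $\tilde Q=O_P(1)$, and Lemma 3 gives
$$n|\hat\gamma-\gamma_0|^2\le O_P(1)+C\log(2+\sqrt n|\hat\gamma-\gamma_0|).$$
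Hence $\hat\gamma-\gamma_0=O_P(n^{-1/2})$.

On the segment from $\gamma_0$ to $\hat\gamma$, we have $\max_t|\Delta_t|\le C|\hat\gamma-\gamma_0|\max_tW_t=o_P(1)$. By Lemma 1(i) and (iii), with probability tending to one the third derivatives of $\ell_n$ there are at most $C\sum W_t^3\xi_t^4=o_P(n^{3/2})$. Taylor's formula yields
$$K_n(\gamma_0)(\hat\gamma-\gamma_0)=\nabla\ell_n(\gamma_0)+o_P(\sqrt n).$$
With Step 2, this proves (b).

**Part (c).** *Step 1. The rate of $\hat\lambda$.* By (I), we may assume that $a=a_n\ge\sqrt n$. Put
$$\mathcal R=Q_n/a^2,\qquad \epsilon=|\hat\lambda-\lambda_0|,\qquad z=a\epsilon,\qquad H=H_n(\hat\gamma).$$
Then $\mathcal R\to\infty$ in probability. Apply Lemma 4 with $W_t=U_t$. Lemma 3 gives $n|\hat\nu-\nu_0|^2\le CH^2$, which allows this term to be absorbed. We get
$$H^2\le O_P(1)\log(2+\mathcal R+z). \tag{10}$$

Suppose that $\epsilon>0$, and let $v=(\hat\lambda-\lambda_0)/\epsilon$. By (2),
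$$D_t(\hat\gamma)=\epsilon\,v^\top\nabla_\lambda\eta_t+O(\epsilon^2U_t)+O(|\hat\gamma-\gamma_0|).$$
For $t\in\mathcal T(v)$ and large $n$, Lemma 1(iv) therefore gives $\min(1,\epsilon^2U_t^2)\le Ch_t^2(\hat\gamma)+C|\hat\gamma-\gamma_0|^2$. By Lemma 3,
$$n/\tau^2+I(v,\tau)\le CH^2\qquad\text{for all }\tau\ge1/\epsilon.$$

Apply Lemma 6 simultaneously at all scales $\tau_j=2^ja\ge1$, $j\in\mathbb Z$, with $x(1+|j|)^2$ in place of $x$. The exceptional probabilities sum to $O(1/x)$. Choosing $j$ with $1/\epsilon\le\tau_j<2/\epsilon$ and using (10), we obtain
$$z^2\mathcal R\le O_P(1)\big(\log(2+\mathcal R)+|\log z|\big)^{3b}.$$
If $z>\mathcal R^{-1/3}$, the left side is at least $\mathcal R^{1/3}\max(1,z)^2$, and the right side is polylogarithmic in this quantity. Hence
$$P(z\le\mathcal R^{-1/3})\to1,\qquad H^2=O_P(1)\log(2+\mathcal R). \tag{11}$$
This proves the assertions about $\hat\lambda$.

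*Step 2. Removing $\hat\lambda$ from the score for $\nu$.* Take $a=\sqrt n$, and let $\bar\gamma$ have components $(\lambda_0,\hat\nu)$. We show that
$$\nabla_\nu\ell_n(\bar\gamma)-\nabla_\nu\ell_n(\hat\gamma)=o_P(\sqrt n). \tag{12}$$
We have $|\Delta_t(\bar\gamma)|\le C|\hat\nu-\nu_0|$. By (a) and Lemma 1(iii), eventually $M_t\le C\xi_t$ for all $t\le n$ on the segment from $\gamma_0$ to $\bar\gamma$.

By (9) and Lemma 1(iv), there are $O(\log n)$ times with $|\Delta_t(\hat\gamma)|>1$. By (9) and Lemma 1(i), each contributes $O(\log^2n)$ to (12).

At any other time, Lemma 1(iii) applies to all predictor values between $\eta_t(\bar\gamma)$ and $\eta_t(\hat\gamma)$. The contribution is then at most $C\xi_t^3(|\bar\Delta_t|+\epsilon)$, where $\bar\Delta_t=\Delta_t(\hat\gamma)-\Delta_t(\bar\gamma)$. We have $|\bar\Delta_t|\le C\epsilon U_t$. By Lemmas 1(iv) and 3, the sum of $\bar\Delta_t^2$ over these times is at most $CH^2$.

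Use the first bound when $U_t\le\mathcal R^{1/6}$, and the Cauchy–Schwarz inequality otherwise. The total contribution, divided by $\sqrt n$, is at most
$$Cz\mathcal R^{1/6}\,\frac1n\sum_{t\le n}\xi_t^3+CH\mathcal R^{-s/12}\Big(\frac1n\sum_{t\le n}\xi_t^6U_t^s\Big)^{1/2}.$$
Both averages are $O_P(1)$, so (11) proves (12).

*Step 3. Normality.* For derivatives in $\nu$ alone, a constant is an envelope. Step 2 of part (b) thus applies to $J_n$ and to the score for $\nu$. The third derivatives in $\nu$ are $O_P(n)$ between $\gamma_0$ and $\bar\gamma$, and $n|\hat\nu-\nu_0|^2=O(\log n)$. Since $\nabla_\nu\ell_n(\hat\gamma)=0$, (12) gives
$$J_n(\hat\nu-\nu_0)=\nabla_\nu\ell_n(\gamma_0)+o_P(\sqrt n).$$
The normal limit follows.

*Step 4. Standard errors.* The $\lambda$-block of $K_n(\gamma)$ is $\sum_tG_\varphi'(\eta_t(\gamma))^2\nabla_\lambda\eta_t(\gamma)\nabla_\lambda\eta_t(\gamma)^\top$. For $t\in\mathcal T(v)$ and large $n$, (5) gives $\eta_t(\hat\gamma)\le0$ and $|v^\top\nabla_\lambda\eta_t(\hat\gamma)|\ge c_1U_t/2$. At $\hat\gamma$, the smallest eigenvalue of this block is therefore at least $cn\inf_vI(v,\sqrt n)$. By Lemma 6 and (I), the infimum tends to infinity in probability.

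Let $\tilde J_n$ be the inverse of the $\nu$-block of $K_n(\hat\gamma)^{-1}$. For fixed $v_2$, the number $v_2^\top\tilde J_nv_2$ is the minimum over $v_1$ of the quadratic form $K_n(\hat\gamma)$ at $(v_1,v_2)$. At the minimizer, the form at $(v_1,0)$ is at most the form at $(0,v_2)$, which is $O(n)$. Hence $v_1=o_P(1)$.

For an upper bound on the minimum, take $v_1=0$. For a lower bound, keep only the terms with $U_t\le L$, let $n\to\infty$, and then let $L\to\infty$ using Lemma 2(ii). This gives $\tilde J_n-J_n=o_P(n)$.

**Part (d).** By continuity, $\mathrm S(2)$ implies $\mathrm S(s')$ for some $s'>2$. The recursion in Lemma 2(i) and Minkowski's inequality give $\sup_tE|\zeta_t|^{s'}<\infty$, and (F) follows.

Suppose that the covariates are periodic. Then $d_t=\bar d_t+o_t$, where $\bar d_t$ is periodic and $\theta_0(B)o_t=0$ for large $t$. By coprimality, $o_t=-\phi_0(B)o_t'$ for another such solution $o'_t$. Replacing $S_t$ by $S_t+o_t'$ replaces $d_t$ by $\bar d_t$ in (5), so $\zeta_t$ becomes a chain with eventually periodic transitions.

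Sampled at a large multiple of the period, this chain has a positive continuous transition density and a geometric drift in $|\zeta|^s$. It is therefore positive Harris recurrent and obeys the ergodic theorem from any initial state (Meyn and Tweedie, 2009, Theorems 11.3.4 and 17.1.7). Thus (F) holds if the stationary second moment of $X_t$, averaged over the period, is finite, and (I) holds otherwise. The two conditions are clearly incompatible.

Finally, almost every $\lambda$ has the following properties:

- $\phi(z)\theta(z)$ has $p+q$ simple zeros $z_i$, and no ratio of two of them is a root of unity;
- zeros of equal modulus are conjugate;
- $\psi_1,\dots,\psi_{p+q}$ are nonzero, and so are all $\pi_k$ (only $k\le p$ if $q=0$).

Indeed, the exceptions lie in countably many hypersurfaces in the coefficients or in the zeros. Fix such a $\lambda$. If no $\pi_k$ is negative, then (P) holds, because for $q\ge1$ Pringsheim's theorem places a zero of $\theta$ of least modulus on the positive axis.

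Otherwise, let $\pi_l$ be the first negative coefficient. Take $\sigma_0=1$ and $\sigma_j=\varepsilon-y_j$ for $1\le j<l$. Then $y_j=\pi_j+O(\varepsilon)$, so $l\in\mathcal L$.

If some $\psi_j>0$ with $j\ge1$, prefixing a shock sequence by a small $\varepsilon$ and $j-1$ zeros shows that $\mathcal L+j\subset\mathcal L$. If not, the sequences $(1,0,\dots,0)$ show that $1,\dots,p+q\in\mathcal L$. In both cases, $\mathcal L$ contains an arithmetic progression of length $p+q$.

Let $v$ be orthogonal to the corresponding $\mathbf c_k$. Then
$$\sum_kv^\top\mathbf c_kz^k=\frac{\sum_{i\le p}v_iz^i}{\phi(z)}+\frac{\sum_{j\le q}v_{p+j}z^j}{\theta(z)}.$$
For $k\ge1$, the coefficient $v^\top\mathbf c_k$ is thus a fixed linear combination of the $z_i^{-k}$. The Vandermonde matrix along the progression is nonsingular, so the displayed function vanishes identically. Coprimality gives $v=0$, and (N) holds. ∎

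### Appendix H. Proof of Theorem 4.1

**Part (a).** In the coordinate $y=\pi_1z$, the map $F_e$ multiplies positive values by $A$ and negative values by $\phi$. The $s$th absolute moments of its iterates from $\pm1$ are the row sums of the powers of
$$\begin{pmatrix}E(A^+)^s&E(A^-)^s\\(\phi^-)^s&(\phi^+)^s\end{pmatrix}.$$
The spectral radius is below one exactly when $\phi<1$ and $E\bar A^s<1$. Some $s>0$ satisfies the last inequality exactly when $E\log\bar A<0$. This proves (a). Taking $s=2$ and using Theorem 3.1(d) gives the first claim in (b).

**A comparison.** By (1) and (4),
$$|\eta_{t+1}-\phi\eta_t-\pi_1(e_t-1)\eta_t^+|\le C_1\xi_t.$$
Suppose that $\eta_t\ge L>0$. Put $y_0=1$ and
$$y_{j+1}=\phi y_j+\pi_1(e_{t+j}-1)y_j^+,\qquad \Sigma_j=C_1\sum_{i=1}^j\frac{\xi_{t+i-1}}{|y_i|}.$$
While $\eta_{t+j}$ and $y_j$ have the same sign, they are multiplied by the same factor, apart from the error above. By induction,
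$$\eta_{t+j}/y_j\ge L/2\qquad\text{as long as }\Sigma_j\le L/2. \tag{13}$$

**Part (b).** Let $E\bar A^2\ge1$. By convexity, there is a unique $\kappa\in(0,2]$ with $E\bar A^\kappa=1$, and $E\bar A^\kappa\log\bar A>0$.

Fix $x\ge2$. A *trial* starts at a time with $\eta_t\ge L$. It fails when $\Sigma_j>L/2$, and it succeeds if $y_j\ge x$ occurs earlier. It has ended once $|y_j|<2C_1/L$. Since $E|y_j|^s$ decays geometrically, its mean length is bounded in $x$.

The successive positive values of $y_j$ form a multiplicative random walk with steps distributed as $\bar A$, killed at zero. Each step lasts one or two time units. Tilt the law of each step by $\bar A^\kappa$. Under the tilted law, $|y_j|$ grows exponentially and $\Sigma_\infty<\infty$ almost surely. Fix $L$ so that $\Sigma_\infty\le L/2$ has tilted probability at least $3/4$.

A random walk with positive mean and finite variance has mean overshoot bounded over all levels (Lorden, 1970). So, with tilted probability at least $1/2$, the trial succeeds with final value at most $Cx$. Undoing the tilt gives $P(\text{success})\ge cx^{-\kappa}$.

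On $\{U_t\le L'\}$, the conditional probability of $\eta_{t+1}\ge L$ is bounded below. By Lemma 2(ii) and the martingale strong law, the times with $\eta_t\ge L$ have lower frequency at least some $c>0$. Run trials consecutively, starting each at the first available time. They are independent and identically distributed, and they cover all these times.

For fixed $x$, the strong law now gives at least $cnx^{-\kappa}$ successes by time $n$, for large $n$, with $c$ independent of $x$. By (13), each success ends with $\eta_t\ge Lx/2$. Summing over $x=2,4,8,\dots$ and using $\kappa\le2$ gives $n^{-1}\sum_{t\le n}\eta_t^2\to\infty$. Since $\sum_{t\le n}\eta_t^2\le C(n+T_n)$, (I) holds.

Now let $\kappa<2$ and $x=(\varepsilon^2n)^{1/\kappa}$. By Markov's inequality for their total length, the first $\lfloor\varepsilon n\rfloor$ trials end by time $n$ with probability at least $1-C\varepsilon-o(1)$. All of them fail with probability at most $\exp(-c/\varepsilon)$. Hence $T_n/n^{2/\kappa}$ is bounded away from zero in probability. Theorem 3.1(c) then applies to every $a_n=o(n^{1/\kappa})$, which gives the stated rate.

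**Part (c).** Here $A>0$ and $y_j$ grows exponentially, so $\Sigma_\infty<\infty$ almost surely. Also $P(\eta_2\ge L)>0$ for every $L$. By (13), $\eta_t$ tends to $+\infty$ exponentially fast with positive probability.

If $\gamma$ differs from $\gamma_0$ only in $\alpha$, then $D_t$ is bounded, and Lemma 1(i) gives $h_t^2\le C(1+\eta_t^+)^{-2}$. Thus $\sum_th_t^2<\infty$ with positive probability. Two locally equivalent laws are singular only if this series diverges almost surely (Shiryaev, 1996, Section VII.6, Theorem 4). An estimator consistent at both points would converge almost surely under both laws along a subsequence, and would make them singular. ∎

## References

Andersen, E.B., 1970. Asymptotic properties of conditional maximum-likelihood estimators. J. R. Stat. Soc. B 32, 283–301.

Andrews, B., Calder, M., Davis, R.A., 2009. Maximum likelihood estimation for α-stable autoregressive processes. Ann. Statist. 37, 1946–1982.

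Barreto-Souza, W., 2026. Bounded GARCH processes. arXiv:2611.08158.

Bayer, F.M., Bayer, D.M., Pumi, G., 2017. Kumaraswamy autoregressive moving average models for double bounded environmental data. J. Hydrol. 555, 385–396. arXiv:1710.05069.

Benjamin, M.A., Rigby, R.A., Stasinopoulos, D.M., 2003. Generalized autoregressive moving average models. J. Amer. Statist. Assoc. 98, 214–223.

Berkes, I., Horváth, L., Kokoszka, P., 2003. GARCH processes: structure and estimation. Bernoulli 9, 201–227.

Cline, D.B.H., Pu, H.H., 2004. Stability and the Lyapounov exponent of threshold AR-ARCH models. Ann. Appl. Probab. 14, 1920–1949.

Davis, R.A., Knight, K., Liu, J., 1992. M-estimation for autoregressions with infinite variance. Stochastic Process. Appl. 40, 145–180.

de la Peña, V.H., Lai, T.L., Shao, Q.-M., 2009. Self-Normalized Processes. Springer.

Fokianos, K., Kedem, B., 2004. Partial likelihood inference for time series following generalized linear models. J. Time Ser. Anal. 25, 173–197.

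Francq, C., Zakoïan, J.-M., 2012. Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. Econometrica 80, 821–861.

Goldie, C.M., 1991. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1, 126–166.

Gorgi, P., Koopman, S.J., 2023. Beta observation-driven models with exogenous regressors: a joint analysis of realized correlation and leverage effects. J. Econometrics 237.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

Kumaraswamy, P., 1980. A generalized probability density function for double-bounded random processes. J. Hydrol. 46, 79–88.

Lorden, G., 1970. On excess over the boundary. Ann. Math. Statist. 41, 520–527.

Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, 2nd ed. Cambridge University Press.

Nelson, D.B., 1990. Stationarity and persistence in the GARCH(1,1) model. Econometric Theory 6, 318–334.

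Pumi, G., Valk, M., Bisognin, C., Bayer, F.M., Prass, T.S., 2019. Beta autoregressive fractionally integrated moving average models. J. Statist. Plann. Inference 200, 196–212.

Rocha, A.V., Cribari-Neto, F., 2009. Beta autoregressive moving average models. TEST 18, 529–545.

Saulo, H., Vila, R., Vilca, F., 2026. Quantile autoregressive moving average models for ratio-based bounded time series. arXiv:2605.26052.

Shiryaev, A.N., 1996. Probability, 2nd ed. Springer.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press.

Zuniga Lastra, K., Alencar, A.P., 2026. Threshold generalized autoregressive moving average models. arXiv:2611.28271.
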